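\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\on}{\textit{on}}
\newcommand{\off}{\textit{off}}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cost}{\texttt{cost}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Near Optimality in Covering Games\\ by Learning without Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Price of Anarchy of covering games can be linear in the number of agents, and their bad equilibria can be strict. Balcan, Krehbiel, Piliouras and Shin steered best-responding agents away from these equilibria by having a central authority compute a good solution and advertise it. We show that agents who learn need no such advice.

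Let the sets have size at most $k$, let costs and weights be arbitrary, and let each agent measure losses in units of her own cost. We prove that a broad class of continuous-time learning dynamics, including replicator and projected gradient dynamics, brings the potential within a factor $O(k)$ of its minimum, up to a vanishing additive term, and keeps it there. This holds from every start at which each agent gives both actions probability bounded away from zero. With large weights and a start near the all-off state, replicator dynamics achieves the factor $k+\eps$.

In discrete time, exponential weights with a uniform start and small steps achieves the factor $O(k)$ in expectation, even when each agent sees only her own realized cost. The number of rounds is polynomial in the size of the game and the spread of its costs and weights. If the agents then switch to best response, they reach a pure Nash equilibrium of expected social cost at most $18k$ times optimal, which is best possible up to the constant. When every set weighs more than its cheapest member costs, the ratio is also polylogarithmic in the size and spread, however large the sets are.
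\end{abstract}

\section{Introduction}
When a game has both very good and very bad equilibria, its performance depends on which of them the players reach. In covering games the gap is as large as the number of players, and existing remedies either bring in an informed authority or redesign the game. This paper shows that standard learning rules, run on the original game, already find nearly optimal states.

\paragraph{Problem.} We are given $n$ elements with costs and a collection of sets, each with at most $k$ elements. The goal is to select a cheap group of elements that meets every set. This is weighted set cover in its hitting set form, and $k=2$ is weighted vertex cover.

\paragraph{Game.} We study the covering game of Balcan, Krehbiel, Piliouras and Shin \cite{BKPS}. Every element is an agent who is either \on\ or \off, and every set has a weight. An \on\ agent $i$ pays her cost $c_i$. An \off\ agent pays the total weight of the uncovered sets that contain her. The game has a potential $\Phi$, equal to the cost of the \on\ agents plus the weight of the uncovered sets. We write $\Phi^*$ for the minimum potential and $OPT\geq\Phi^*$ for the minimum social cost.

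\paragraph{Social and engineering applications.} The game describes communities deciding whether to provide a shared service, and sensors deciding whether to spend energy on regions that other sensors could also watch. In the latter case the network may be unknown at deployment. It then matters a great deal whether anyone has to learn the network and solve the covering problem on it.

\paragraph{Equilibrium quality and dynamics models.} Consider a star with unit costs and edge weights $2$. Turning on only the leaves gives a strict Nash equilibrium of cost $n-1$, while $OPT=1$. Repeating this equilibrium gives every agent zero regret, and it attracts nearby learning trajectories. So neither the no-regret property nor local stability can rule it out.

In \cite{BKPS}, an authority advertises a precomputed solution, in the public service advertising model of \cite{BBM09} or the learn-then-decide model of \cite{BBM10}. For costs and weights bounded above and below by constants, the resulting expected cost is $O(OPT)$ when $k=2$. For larger constant $k$, the bounds are $O(\Delta_2)\cdot OPT^2$ and $O(\Delta_2^2)\cdot OPT^2$ in the two models, where $\Delta_2$ is the largest number of sets shared by two agents. A specially designed advertisement gives $O(\Delta_2\log n)\cdot OPT$ with high probability in the first model. The authors point out that known results on equilibrium selection by learning give no fast convergence to good states in these games.

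\paragraph{Our results.} We prove such convergence, with no advertisement and no dependence on $\Delta_2$. Throughout, agent $i$ measures losses in units of $c_i$. Costs and weights are arbitrary positive numbers unless stated otherwise.

\begin{itemize}
\item[R1.] Let the agents follow continuous-time regularized learning, as defined in Section~\ref{sec:cont}. Different agents may use different rules from a fixed finite list, at speeds that vary within a constant factor. From any start at which all probabilities are bounded away from $0$ and $1$,
\[
\text{the potential at every time $t\geq1$ is at most }\ O(k)\cdot\Phi^*+O(1/t)\cdot\textstyle\sum_i c_i .
\]
The last term decays exponentially for replicator dynamics and is absent for projected gradient dynamics (Theorem~\ref{thm:cont}).

\item[R2.] If the weights are large enough and all agents start with the same sufficiently small probability of being \on, then replicator dynamics reaches potential at most $(k+\eps)\cdot OPT$ (Theorem~\ref{thm:sharp}). For vertex cover the factor is $2+\eps$.

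\item[R3.] In discrete time, let the agents run exponential weights from the uniform distribution, with a small common step size, seeing only their own realized costs. After a polynomial number of rounds, the expected potential is at most $18k\cdot\Phi^*$ in every round. Best response in any order then leads to
\[
\text{a pure Nash equilibrium of expected social cost at most }\ 18k\cdot OPT .
\]
If every set weighs more than its cheapest member costs, the ratio is also $O(\log(2k)\log(2\Gamma))$, where $\Gamma\geq1$ bounds the total weight of an agent's sets divided by her cost (Corollary~\ref{cor:disc}).
\end{itemize}

In R3, polynomial means polynomial in $n$, the number of sets, and the \emph{spread}, which is the ratio of the largest to the smallest of all costs and weights. Besides a common clock, the agents need only an upper bound on these parameters, in order to set the step size.

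Section~\ref{sec:lower} shows that a factor $\Omega(k)$ is unavoidable. It also shows that a mixed start does not by itself explain the results: from the uniform start, continuous-time best response can lose a factor $\Omega(\sqrt n)$ on unweighted vertex cover. Our behavioral assumptions differ from those of \cite{BKPS}, whose agents best respond and may start at any pure state, so our theorems do not formally imply theirs.

The proofs rest on the observation that a learner becomes likely to be \on\ only after paying penalties comparable to her cost. The agents of an optimal solution have bounded regret, which limits the penalties that anyone pays. This limit grows linearly with time, so it is not enough on its own. The main step is to split the potential into a part inherited from the initial state, which decays, and a remainder, which is almost monotone.

\paragraph{Related work.} The closest work is \cite{BKPS}. Piliouras, Valla and V\'egh \cite{PVV} obtain Price of Anarchy $k$ by designing a different game, with payments between agents. Purpose-built distributed algorithms also achieve the factor $k$ \cite{KY}. We keep the game fixed and use general-purpose learning rules.

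Smoothness arguments \cite{Rough} apply to all no-regret play and therefore cannot beat the Price of Anarchy. Kleinberg, Piliouras and Tardos \cite{KPT} show that multiplicative updates avoid unstable mixed equilibria of congestion games. Piliouras, Gemp, Liu and Marris \cite{PGLM} show that the worst pure equilibria in canonical congestion games are unstable. Such arguments do not exclude strict equilibria. Panageas and Piliouras \cite{PP} and Sakos et al.\ \cite{Sakos} estimate regions of attraction in small or highly symmetric games. Log-linear learning eventually favors potential minimizers, but its general time bounds are exponential in $n$ \cite{MOK}. H\'eliou, Cohen and Mertikopoulos \cite{HCM} study convergence to equilibrium for bandit exponential weights in potential games. Our concern is the quality of the outcome.

Several ingredients of our proofs are known. Bounded regret in continuous time, which underlies Lemma~\ref{lem:budget}, is from \cite{Sorin,KM}. That regularized learners necessarily pay for adapting is related to the regret lower bounds of \cite{GM}. Charging each set to its at most $k$ members goes back to Bar-Yehuda and Even \cite{BE}, and R2 can be read as saying that replicator dynamics imitates their algorithm. The product of logarithms in R3 parallels the online set cover bound of \cite{AAABN}. The loss estimate in Section~\ref{sec:disc} is that of Exp3 \cite{ACFS}.

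\section{Preliminaries}
\subsection{Background on General Games}
In a finite game, player $i$ pays $\cost_i(s)$ at joint action $s$. The social cost is $\cost(s)=\sum_i\cost_i(s)$, and $OPT=\min_s\cost(s)$. A joint action is a \emph{pure Nash equilibrium} if no player can lower her cost by changing only her own action. A function $\Phi$ is an \emph{exact potential} if every such change alters $\Phi$ and the mover's cost by the same amount. In \emph{best response dynamics}, players who can strictly improve switch to a best action, one at a time. Each move lowers $\Phi$, so the process ends at a pure Nash equilibrium.

\subsection{Covering Game}
The agents are $[n]=\{1,\dots,n\}$, with costs $c_i>0$. The collection $\F\neq\emptyset$ consists of nonempty sets $\sigma\subseteq[n]$ with weights $w_\sigma>0$. We use $c(\cdot)$ and $w(\cdot)$ for total cost and total weight, and put
\[
k=\max_{\sigma\in\F}|\sigma|,\qquad\qquad
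\Gamma=\max\Big\{1,\ \max_i\frac1{c_i}\sum_{\sigma\ni i}w_\sigma\Big\}.
\]
A set is uncovered if all its members are \off. Agent $i$ pays $c_i$ when \on, and the weight of her uncovered sets when \off.

Suppose each agent $i$ is independently \on\ with probability $x_i$ and \off\ with probability $u_i=1-x_i$. Joint actions are the case $x\in\{0,1\}^n$. Define
\[
P_\sigma=w_\sigma\prod_{j\in\sigma}u_j,\qquad
P=\sum_{\sigma\in\F}P_\sigma,\qquad
\Phi=\sum_ic_ix_i+P,\qquad
a_i=\frac1{c_i}\sum_{\sigma\ni i}w_\sigma\prod_{j\in\sigma\setminus\{i\}}u_j .
\]
Thus $P$ is the expected uncovered weight and $\Phi$ is the expected value of the exact potential. In units of $c_i$, being \on\ costs $1$ and being \off\ costs $a_i\in[0,\Gamma]$ in expectation. Note that $\partial P/\partial x_i=-c_ia_i$. The expected \emph{penalty} paid by agent $i$ is
\[
p_i=c_iu_ia_i=\sum_{\sigma\ni i}P_\sigma .
\]
The social cost counts each uncovered set $\sigma$ exactly $|\sigma|$ times, so
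\begin{equation}\label{eq:phicost}
\Phi(s)\leq\cost(s)\leq\Phi(s)+(k-1)P(s)\leq k\,\Phi(s).
\end{equation}

\paragraph{Optimization and equilibrium quality.} Fix a joint action of minimum potential. Let $L$ be its set of \on\ agents and $\F_0$ the collection of sets it leaves uncovered. Then
\[
\Phi^*=c(L)+w(\F_0)\leq OPT\leq c([n]).
\]
The set $L$ appears only in the analysis.

\begin{lemma}\label{lem:basic}
At every $x\in[0,1]^n$,
\[
\text{(i)}\ \ P\leq w(\F_0)+\sum_{\ell\in L}p_\ell,\qquad
\text{(ii)}\ \ \sum_ip_i\leq kP,\qquad
\text{(iii)}\ \ \sum_ix_ip_i\leq P\ln\Gamma+\Phi^*.
\]
Moreover, if best response dynamics leads from $s'$ to an equilibrium $s''$, then
\begin{equation}\label{eq:decide}
\cost(s'')\leq\Phi(s')+(k-1)\Phi^*.
\end{equation}
\end{lemma}
\begin{proof}
Every set outside $\F_0$ meets $L$, which gives (i). Every set has at most $k$ members, which gives (ii).

For (iii), let $X_\sigma=\sum_{i\in\sigma}x_i$, so that $\sum_ix_ip_i=\sum_\sigma P_\sigma X_\sigma$. Since $P_\sigma\leq w_\sigma e^{-X_\sigma}$,
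\[
P_\sigma X_\sigma\leq P_\sigma\ln\Gamma+w_\sigma e^{-X_\sigma}(X_\sigma-\ln\Gamma)_+\leq P_\sigma\ln\Gamma+w_\sigma/\Gamma .
\]
Now sum over $\sigma$ and use
\begin{equation}\label{eq:weight}
w(\F)\leq w(\F_0)+\Gamma c(L)\leq\Gamma\Phi^*.
\end{equation}

At a pure equilibrium $p_\ell\leq c_\ell$ for every $\ell$, so (i) gives $P(s'')\leq\Phi^*$. Together with \eqref{eq:phicost} and $\Phi(s'')\leq\Phi(s')$, this proves \eqref{eq:decide}.
\end{proof}

\section{Regularized Learning}\label{sec:cont}
In our first model each agent shifts probability toward her cheaper action, at a rate proportional to its advantage. A \emph{learning rule} is a Lipschitz function $\gamma:[0,1]\to[0,1]$ that is positive on $(0,1)$, is nondecreasing on $[0,1/2]$, and satisfies
\begin{equation}\label{eq:rule}
\int_0^1\frac{v(1-v)}{\gamma(v)}\,dv<\infty .
\end{equation}
Fix a finite family $\mathcal R$ of learning rules and constants $\alpha\in(0,1/2]$ and $\rho\geq1$. A \emph{learning trajectory} is a Lipschitz path $x:[0,\infty)\to[0,1]^n$ with the following properties.
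\begin{itemize}
\item[{\bf 1:}] The start $x(0)$ is any point of $[\alpha,1-\alpha]^n$. Agent $i$ has a rule $\gamma_i\in\mathcal R$ and an arbitrary measurable speed $\kappa_i(t)\in[1,\rho]$.
\item[{\bf 2:}] For almost every $t$ and every $i$, if $0<x_i<1$ then
\[
\dot x_i=\kappa_i(t)\,\gamma_i(x_i)\,(a_i-1).
\]
If $x_i=0$ then $a_i\leq1$, and if $x_i=1$ then $a_i\geq1$.
\end{itemize}
Continuous-time mirror descent with regularizer $\psi$ corresponds to $\gamma=1/\psi''$. The admissible rules include \emph{replicator dynamics}, $\gamma(v)=v(1-v)$, which is the continuous form of multiplicative weights. They also include \emph{projected gradient dynamics}, $\gamma=1$, and the Tsallis rules $\gamma(v)=1/(v^{-q}+(1-v)^{-q})$ with $1<q<2$. When all costs lie within a constant factor of each other, the speeds can absorb the normalization by $c_i$.

\subsection{Effect of Learning in Continuous Time}
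\begin{theorem}\label{thm:cont}
There are a constant $C$ and a function $M(t)\leq C/t$, depending only on $\mathcal R$, $\alpha$ and $\rho$, such that every learning trajectory in every covering game satisfies
\[
\Phi(x(t))\leq Ck\cdot\Phi^*+M(t)\cdot c([n])\qquad\text{for all }t\geq1 .
\]
For replicator dynamics $M(t)\leq Ce^{-t}$. For projected gradient dynamics $M(t)=0$ for $t\geq1$.
\end{theorem}
In particular, play may begin at the worst equilibrium, provided each agent moves probability $\alpha$ to her other action. Combining the theorem with \eqref{eq:decide} gives the following.

\begin{corollary}
Suppose that at a time $t\geq1$ the agents draw their actions from $x(t)$ and then best respond in any order. The resulting equilibrium satisfies $\E[\cost(s'')]\leq(C+1)k\cdot OPT+M(t)\cdot c([n])$.
\end{corollary}

\paragraph{Effective initialization.} When all weights exceed $c([n])$, both $\Phi^*$ and $OPT$ equal the minimum cost of a cover. With sufficiently large weights, agents who are initially reluctant to be \on\ nearly match the classical approximation factor.

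\begin{theorem}\label{thm:sharp}
Let $0<\eps\leq1$ and $\Lambda\geq\max\{4k/\eps,\ \ln(4c([n])/(\eps\Phi^*))\}$. Suppose every weight is at least $\Lambda^{6k+2}c([n])$. Then the solution of $\dot x_i=x_iu_i(a_i-1)$ with $x_i(0)=e^{-\Lambda}$ for all $i$ satisfies
\[
\Phi(x(t))\leq(k+\eps)\cdot OPT\qquad\text{for all }t\geq2 .
\]
\end{theorem}

\subsection*{Proof of Theorem \ref{thm:cont}}
In this proof $O(\cdot)$ hides constants that depend only on $\mathcal R$, $\alpha$ and $\rho$. Statements about derivatives hold almost everywhere. Recall that a Lipschitz function has derivative zero almost everywhere on each of its level sets. We may therefore write $\dot x_i=g_i(a_i-1)$, where $g_i=\kappa_i\gamma_i(x_i)\leq\rho$ if $0<x_i<1$, and $g_i=0$ otherwise.

We first define a decaying threshold, which accounts for the probability of being \on\ that is left over from the start. For $\gamma\in\mathcal R$ and $0<m\leq1-\alpha$, let
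\[
\tilde\gamma(m)=\min\{\gamma(v):m\leq v\leq1-\alpha/2\},\qquad\qquad
\mu=\min_{\gamma\in\mathcal R}\tilde\gamma(1/2)\in(0,1].
\]
The function $\tilde\gamma$ is continuous, positive and nondecreasing. Also,
\begin{equation}\label{eq:compare}
\gamma(v)\leq\tilde\gamma(m)/\mu\qquad\text{for }0\leq v\leq m .
\end{equation}
Indeed, if $m\geq1/2$ then $\tilde\gamma(m)\geq\mu$. If $m\leq1/2$ then $\tilde\gamma(m)\geq\min\{\gamma(m),\mu\}\geq\mu\gamma(m)\geq\mu\gamma(v)$.

Let $m_\gamma(t)$ solve $\dot m=-\tilde\gamma(m)$ from $m(0)=1-\alpha$, and let it stay at $0$ if it gets there. It tends to $0$, and its rate of decrease $r_\gamma=-\dot m_\gamma\leq1$ is nonincreasing. By \eqref{eq:compare} and \eqref{eq:rule},
\[
\int_0^\infty t\,r_\gamma(t)\,dt=\int_0^\infty m_\gamma(t)\,dt=\int_0^{1-\alpha}\frac{v}{\tilde\gamma(v)}\,dv=O(1).
\]
Put $M=\max_\gamma m_\gamma$ and $\varphi=\sum_\gamma r_\gamma$. Since each $m_\gamma$ is nonincreasing and integrable, $M(t)=O(1/t)$. For replicator dynamics, $\dot m=-m(1-m)$ once $m\leq\alpha/2$, so $M(t)=O(e^{-t})$. For projected gradient dynamics, $M(t)=(1-\alpha-t)_+$. The function $\varphi$ is nonincreasing, and
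\begin{equation}\label{eq:phi}
\varphi(0)+\int_0^\infty(1+t)\varphi(t)\,dt=O(1).
\end{equation}

Write $m_i$ and $r_i$ for the functions belonging to $\gamma_i$, and define
\[
b_i=(x_i-m_i)_+,\qquad
\Psi=\sum_ic_ib_i+P,\qquad
J_i(t)=\int_0^tu_ia_i,\qquad
I(t)=\int_0^tP .
\]
Since $\Phi\leq\Psi+M\cdot c([n])$, it suffices to show that $\Psi(t)=O(k)\Phi^*$ for $t\geq1$. The total penalty paid by agent $i$ is $c_iJ_i$, and Lemma~\ref{lem:basic}(ii) gives
\begin{equation}\label{eq:JI}
\sum_ic_iJ_i(t)\leq kI(t).
\end{equation}
The first lemma below bounds the penalties. The second charges both $b_i$ and the growth of $\Psi$ to them.

\begin{lemma}\label{lem:budget}
$I(t)=O(1+t)\cdot\Phi^*$.
\end{lemma}
\begin{proof}
For $\ell\in L$, let $D_\ell(v)=\int_v^1(1-v')/\gamma_\ell(v')\,dv'\geq0$. By \eqref{eq:rule}, $D_\ell(x_\ell(0))\leq D_\ell(\alpha)=O(1)$. If $\gamma_\ell$ vanishes at an endpoint of $[0,1]$, then $x_\ell$ cannot reach that endpoint in finite time, because $\gamma_\ell$ is Lipschitz and $a_\ell$ is bounded. Hence $D_\ell$ is continuously differentiable on the range of $x_\ell$ over any bounded time interval.

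When $0<x_\ell<1$,
\[
\frac{d}{dt}D_\ell(x_\ell)=\kappa_\ell u_\ell(1-a_\ell)\leq\rho-u_\ell a_\ell .
\]
When $x_\ell\in\{0,1\}$, the derivative is $0$ and $u_\ell a_\ell\leq1$, so the same upper bound holds. Integrating gives $J_\ell(t)\leq D_\ell(\alpha)+\rho t$. By Lemma~\ref{lem:basic}(i), $I(t)\leq t\,w(\F_0)+\sum_{\ell\in L}c_\ell J_\ell(t)=O(1+t)\Phi^*$.
\end{proof}

\begin{lemma}\label{lem:excess}
For every agent $i$,
\[
\text{(a)}\ \ b_i(t)=O(J_i(t)),\qquad\qquad
\text{(b)}\ \ \dot b_i-a_i\dot x_i\leq O(r_i)\cdot(u_ia_i+J_i).
\]
\end{lemma}
\begin{proof}
We drop the subscript. Call the agent \emph{saturated} when $u<\alpha/2$. We have $u(0)\geq\alpha$ and $-\frac{d}{dt}(u^2/2)=u\dot x\leq\rho ua$. Therefore
\begin{equation}\label{eq:sat}
\text{if she is saturated at some time in $[0,t]$, then }\ J(t)\geq\frac{3\alpha^2}{8\rho}.
\end{equation}
Also, if she is unsaturated and $x>m$, then $g\geq r$. This is trivial when $m=0$, and otherwise $g\geq\gamma(x)\geq\tilde\gamma(m)=r$.

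For (a), by \eqref{eq:sat} and $b\leq1$, we may assume that she is unsaturated throughout $[0,t]$. Where $x\leq m$ we have $\dot b=0$. Where $x>m$,
\[
\dot b=g(a-1)+r\leq ga\leq(2\rho/\alpha)\,ua .
\]
Since $b(0)=0$, integration gives (a).

For (b), first suppose $x\leq m$. Then $\dot b-a\dot x=ga(1-a)\leq ga$. If $x=0$ then $g=0$. Otherwise $m>0$, and \eqref{eq:compare} gives $g\leq\rho r/\mu$. Since $u\geq\alpha$, we get $ga=O(r)\,ua$.

Now suppose $x>m$. Then $\dot b-a\dot x=r-g(a-1)^2$. If she is unsaturated, then $g\geq r$, so this is at most
\[
r\big(1-(a-1)^2\big)\leq2ra\leq(4/\alpha)\,r\,ua .
\]
If she is saturated, it is at most $r$, which is $O(r)J$ by \eqref{eq:sat}.
\end{proof}

We now combine the lemmas. Choose $t_0\in[0,1]$ at which $P\leq I(1)$. Lemma~\ref{lem:excess}(a), \eqref{eq:JI} and Lemma~\ref{lem:budget} give $\Psi(t_0)=O(k)\Phi^*$. Lemma~\ref{lem:excess}(b), Lemma~\ref{lem:basic}(ii) and \eqref{eq:JI} give
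\[
\dot\Psi=\sum_ic_i(\dot b_i-a_i\dot x_i)\leq O(k)\cdot\varphi\cdot(P+I).
\]
By Lemma~\ref{lem:budget} and \eqref{eq:phi}, $\int_0^\infty\varphi I=O(\Phi^*)$. For $\theta>0$, the set $\{t:\varphi(t)>\theta\}$ is an initial interval, of length $T_\theta$ say. Hence
\[
\int_0^\infty\varphi P=\int_0^{\varphi(0)}I(T_\theta)\,d\theta
\leq O(\Phi^*)\int_0^{\varphi(0)}(1+T_\theta)\,d\theta
=O(\Phi^*)\Big(\varphi(0)+\int_0^\infty\varphi\Big)=O(\Phi^*).
\]
So $\Psi(t)=O(k)\Phi^*$ for all $t\geq t_0$, and Theorem~\ref{thm:cont} follows. \qed

\subsection*{Proof of Theorem \ref{thm:sharp}}
We keep the notation $J_i$ and $I$. The potential is nonincreasing, since $\dot\Phi=-\sum_ic_ix_iu_i(a_i-1)^2$. So it suffices to prove the bound at one time in $[1,2]$.

Integrating $\frac{d}{dt}\ln x_i=u_ia_i-u_i$ gives
\[
J_i(t)-t\leq\Lambda+\ln x_i(t)\leq J_i(t).
\]
The first inequality yields $J_i(t)\leq\Lambda+t$, so $I(t)\leq(\Lambda+t)\Phi^*$ by Lemma~\ref{lem:basic}(i). The second, with convexity of the exponential, yields $x_i\leq\min\{1,e^{J_i-\Lambda}\}\leq e^{-\Lambda}+J_i/\Lambda$. By \eqref{eq:JI}, for $t\leq2$,
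\begin{equation}\label{eq:oncost}
\sum_ic_ix_i(t)\leq e^{-\Lambda}c([n])+k(1+2/\Lambda)\Phi^*\leq(k+3\eps/4)\Phi^*.
\end{equation}

It remains to find a time in $[1,2]$ at which $P\leq\eps\Phi^*/4$. At some time in $[0,1]$ we have $P\leq I(1)\leq(\Lambda+1)\Phi^*$. Since $\Lambda\geq4k$, it follows that $\Phi\leq2\Lambda\Phi^*$ from time $1$ on. Hence there is a time in $[1,2]$ at which $-\dot\Phi\leq2\Lambda\Phi^*$. Fix that time and let $Y=\{i:u_i\leq\Lambda^{-6}\}$.

Every set meets $Y$, since otherwise it would have $P_\sigma\geq\Lambda^2c([n])>2\Lambda\Phi^*$. As $x_i\geq1/2$ on $Y$, \eqref{eq:oncost} gives $c(Y)\leq4k\Phi^*\leq\Lambda\Phi^*$. Therefore
\[
\sum_{i\in Y}c_iu_i\leq\Lambda^{-5}\Phi^*,\qquad\qquad
\sum_{i\in Y}c_iu_i(a_i-1)^2\leq-2\dot\Phi\leq4\Lambda\Phi^*.
\]
By the Cauchy--Schwarz inequality,
\[
P\leq\sum_{i\in Y}p_i=\sum_{i\in Y}c_iu_i+\sum_{i\in Y}c_iu_i(a_i-1)
\leq(\Lambda^{-5}+2\Lambda^{-2})\Phi^*\leq\Phi^*/\Lambda\leq\eps\Phi^*/4 .
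\]
Adding \eqref{eq:oncost} proves Theorem~\ref{thm:sharp}. \qed

\subsection{Extension to Submodular Coverage}
Let $S$ be the set of \on\ agents. Replace the uncovered weight by $f(S)=\sum_\sigma f_\sigma(S\cap\sigma)$, where each $f_\sigma$ is nonnegative, nonincreasing and supermodular. An \off\ agent $i$ now pays $f(S)-f(S\cup\{i\})$, and the potential is $c(S)+f(S)$. Examples are sets that need $d_\sigma$ members to be \on, with $f_\sigma=w_\sigma(d_\sigma-|S\cap\sigma|)_+$, and sensors that fail with probabilities $q_i$, with $f_\sigma=w_\sigma\prod_{i\in S\cap\sigma}q_i$.

\begin{theorem}
Theorem~\ref{thm:cont} holds for these games, with $P=\E[f(S)]$, $a_i=-c_i^{-1}\partial P/\partial x_i$ and $\Phi^*=\min_S\big(c(S)+f(S)\big)$.
\end{theorem}
\begin{proof}
Besides $\partial P/\partial x_i=-c_ia_i$, the proof used only that $a_i$ is nonnegative and bounded, and parts (i) and (ii) of Lemma~\ref{lem:basic}. Here $p_i=\E[f(S)-f(S\cup\{i\})]$. Supermodularity and monotonicity give
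\[
\sum_{\ell\in L}\big(f(S)-f(S\cup\{\ell\})\big)\geq f(S)-f(S\cup L)\geq f(S)-f(L).
\]
Taking expectations gives (i), with $f(L)$ in place of $w(\F_0)$. Each $f_\sigma$ depends on at most $k$ agents, and none of them can lower it by more than its current value. This gives (ii).
\end{proof}

\section{Learn-then-decide without Advice}\label{sec:disc}
We now turn to discrete time, where each agent plays a pure action and observes only what she pays. We keep the two phases of the learn-then-decide model \cite{BBM10}, but the agents experiment with their own two actions and there is no advertisement. Fix $\eta>0$, and put $\eta_t=\eta\,t^{-4/5}$ and $\xi_t=t^{-1/4}$.
\begin{itemize}
\item[{\bf 1:}] Agent $i$ keeps a score $y_i$, initially $0$, and sets $x_i=1/(1+e^{-y_i})$. In round $t=1,2,\dots$ she is independently \on\ with probability $(1-\xi_t)x_i$. Let $s^t$ be the joint action. She then updates
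\[
y_i\leftarrow y_i+\eta_t(\hat a_i-1),\qquad\text{where}\qquad
\hat a_i=\frac{\cost_i(s^t)}{c_i}\cdot\frac{\mathbf 1\{s^t_i=\off\,\}}{1-(1-\xi_t)x_i}.
\]
\item[{\bf 2:}] After a fixed round $T$, the agents best respond in an arbitrary order, starting from $s'=s^T$, until they reach an equilibrium $s''$.
\end{itemize}
Phase 1 is exponential weights with importance-weighted losses. Only the action \off\ needs to be explored, since the cost of \on\ is known. If costs and weights are integers, Phase 2 takes at most $\Phi(s')$ moves.

\subsection*{Effect of Learning in Discrete Time}
Define
\[
\lambda=\min\{k,\ 1+\ln\Gamma\},\qquad\qquad K=\lambda\ln(1+k/\lambda).
\]
Then $K\leq k$ and $K\leq(1+\ln\Gamma)\ln(1+k)$. The next theorem concerns Phase 1 alone, which may run forever.

\begin{theorem}\label{thm:disc}
Let $0<\delta\leq1$, $\eta\leq\delta/(2000k^3\Gamma^2)$ and $T^*=1+(\eta^{-1}\ln(20/\delta))^5$. In every covering game,
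\[
\E[\Phi(s^t)]\leq17K\cdot\Phi^*+\delta\cdot c([n])\qquad\text{for all }t\geq T^* .
\]
\end{theorem}

\begin{corollary}\label{cor:disc}
There is a choice of $\eta$, with $1/\eta$ and $T^*$ polynomial in $n$, $|\F|$ and the spread, for which the following hold.
\begin{itemize}
\item[(a)] In every round $t\geq T^*$ of Phase 1, $\E[\Phi(s^t)]\leq18k\cdot\Phi^*$ and $\E[\cost(s^t)]\leq18k^2\cdot OPT$.
\item[(b)] If $T\geq T^*$, then $\E[\cost(s'')]\leq18k\cdot OPT$.
\item[(c)] If in addition $w_\sigma>\min_{i\in\sigma}c_i$ for every $\sigma$, then $s''$ covers every set and
\[
\E[\cost(s'')]\leq(17K+1)\cdot OPT=O\big(\log(2k)\log(2\Gamma)\big)\cdot OPT .
\]
\end{itemize}
\end{corollary}
\begin{proof}
Let $\delta\cdot c([n])$ be the smallest of all costs and weights, which is at most $\Phi^*$. Take $\eta=\delta/(2000k^3\Gamma^2)$. Then $\E[\Phi(s^t)]\leq(17K+1)\Phi^*$ for $t\geq T^*$. Part (a) follows from \eqref{eq:phicost} and part (b) from \eqref{eq:decide}. In (c), the cheapest member of an uncovered set would prefer to be \on. So $s''$ covers every set, and $\cost(s'')=\Phi(s'')\leq\Phi(s')$.
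\end{proof}

\subsection*{Proof of Theorem \ref{thm:disc}}
We combine the steps of Section~\ref{sec:cont} into one smooth function $W$. It does not increase along the noiseless dynamics, and its smoothness controls the effect of sampling.

Let $\tau$ be the sum of the step sizes used so far. Since $\hat a_i\geq0$, the state $(y,\tau)$ always lies in the convex region
\[
\mathcal U=\{(y,\tau):\ \tau\geq0\text{ and }y_i\geq-\tau\text{ for all }i\}.
\]
On $\mathcal U$, with $x_i=1/(1+e^{-y_i})$, define
\[
\beta=e^{-\tau},\qquad m=\frac\beta{1+\beta},\qquad
z_i=1-(1+\beta)u_i=(1+\beta)(x_i-m),\qquad
h(\tau)=\frac{\lambda k\beta}{\lambda+k\beta}.
\]
We have $x_i\geq m$, so $z_i\geq x_i-m\geq0$. The function $h$ is decreasing, and
\begin{equation}\label{eq:h}
\tfrac12\min\{\lambda,k\beta\}\leq h\leq\min\{\lambda,k\beta\},\qquad\qquad\int_0^\infty h=K .
\end{equation}
Now let
\[
W(y,\tau)=\sum_ic_iz_i+(1-\beta)P+6h(\tau)\sum_{\ell\in L}c_\ell\ln\frac1{x_\ell}+10\,\Phi^*\int_\tau^\infty h .
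\]
All four terms are nonnegative, so for $\tau>0$,
\begin{equation}\label{eq:PhiW}
\Phi(x)\leq\frac{W}{1-\beta}+\beta\,c([n]).
\end{equation}
The first two terms vanish at the start. Since $\lambda\ln2\leq K$,
\begin{equation}\label{eq:W0}
W(0,0)\leq6\lambda\ln2\cdot c(L)+10K\Phi^*\leq16K\Phi^*.
\end{equation}
Let $\D=\partial_\tau+\sum_i(a_i-1)\partial_{y_i}$ be the derivative along the noiseless dynamics.

\begin{lemma}\label{lem:drift}
$\D W\leq0$ on $\mathcal U$.
\end{lemma}
\begin{proof}
We have $\D\beta=-\beta$ and $\D x_i=x_iu_i(a_i-1)$. The first two terms of $W$ therefore have derivative $\beta P+\sum_ic_ie_i$, where, omitting the subscript $i$ on the right,
\begin{align*}
e_i&=\beta u+(1+\beta)xu(a-1)-(1-\beta)xua(a-1)\\
&=u\Big[m\big(2a-(1-\beta)a^2\big)+(x-m)\big(2a-(1-\beta)a^2-(1+\beta)\big)\Big].
\end{align*}
The second line uses $\beta=(1+\beta)m$. By the AM--GM inequality,
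\[
(1-\beta)a^2+(1+\beta)\geq2a\sqrt{1-\beta^2}\geq2a(1-\beta^2).
\]
Hence $e_i\leq2ua\,[m+\beta^2(x-m)]$. The bracket is at most $x$. It is also at most $m+\beta^2(1-m)=\beta$. Thus
\[
c_ie_i\leq2p_i\min\{x_i,\beta\}.
\]

We claim that $\sum_ip_i\min\{x_i,\beta\}\leq2h(P+\Phi^*)$. If $k\beta\leq\lambda$, then Lemma~\ref{lem:basic}(ii) and \eqref{eq:h} bound the sum by $k\beta P\leq2hP$. If $k\beta>\lambda$, then $\lambda<k$, so $\lambda=1+\ln\Gamma$. In that case Lemma~\ref{lem:basic}(iii) and \eqref{eq:h} bound the sum by $\lambda(P+\Phi^*)\leq2h(P+\Phi^*)$.

Also $\beta\leq\min\{\lambda,k\beta\}\leq2h$. So the first two terms of $W$ have derivative at most $6hP+4h\Phi^*$.

By Lemma~\ref{lem:basic}(i),
\[
\D\sum_{\ell\in L}c_\ell\ln\frac1{x_\ell}=\sum_{\ell\in L}(c_\ell u_\ell-p_\ell)\leq\Phi^*-P .
\]
As $h$ is decreasing, the third term has derivative at most $6h(\Phi^*-P)$. The fourth has derivative $-10h\Phi^*$. These bounds sum to zero.
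\end{proof}

To pass to discrete time we use the following estimate, which is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:smooth}
At every point of $\mathcal U$, and in every direction $v$ with $\|v\|_\infty\leq1$, the first and second directional derivatives of $W$ have absolute value at most $H=50k^2\Gamma\,c([n])$.
\end{proposition}

Let $W_t$ be the value of $W$ at the beginning of round $t$, and condition on the history up to that point. Since $0\leq\hat a_i\leq\Gamma/\xi_t$, no coordinate of $(y,\tau)$ moves by more than $\eta_t\Gamma/\xi_t$ in this round. By independence, the mean of $\hat a_i$ is $a_i((1-\xi_t)x)$. This differs from $a_i(x)$ by at most $k\Gamma\xi_t$, because each $u_j$ changes by at most $\xi_t$. Taylor's theorem, Lemma~\ref{lem:drift} and Proposition~\ref{prop:smooth} give
\[
\E[W_{t+1}-W_t\mid\text{history}]\leq\eta_t\,\D W+H\eta_tk\Gamma\xi_t+\frac H2\Big(\frac{\eta_t\Gamma}{\xi_t}\Big)^2
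\leq H\Big(\eta k\Gamma\,t^{-21/20}+\frac{\eta^2\Gamma^2}2\,t^{-11/10}\Big).
\]
We have $\sum_tt^{-21/20}\leq21$, $\sum_tt^{-11/10}\leq11$ and $\eta\Gamma\leq1$. With \eqref{eq:W0}, this shows that for every $t$,
\[
\E[W_t]\leq16K\Phi^*+27H\eta k\Gamma\leq16K\Phi^*+0.7\,\delta\,c([n]).
\]

Finally, let $t\geq T^*$. At the beginning of round $t$ we have $\tau\geq\eta(t-1)^{1/5}\geq\ln(20/\delta)$, so $\beta\leq\delta/20$. Also $\xi_t\leq\eta$. Given the history, \eqref{eq:weight} shows that the mean of $\Phi(s^t)$ is
\[
\Phi((1-\xi_t)x)\leq\Phi(x)+k\xi_t\,w(\F)\leq\Phi(x)+\delta\,c([n])/2000 .
\]
Applying \eqref{eq:PhiW},
\[
\E[\Phi(s^t)]\leq\frac{20}{19}\Big(16K\Phi^*+0.7\,\delta\,c([n])\Big)+\Big(\frac1{20}+\frac1{2000}\Big)\delta\,c([n])
\leq17K\Phi^*+\delta\,c([n]).
\]
This proves Theorem~\ref{thm:disc}. \qed

\section{Lower Bounds}\label{sec:lower}
\paragraph{Dependence on the set size.} Take a single set of size $k$ and weight $1/2$, with unit costs. Being \off\ is strictly dominant, so the only equilibrium has social cost $k/2$, while $OPT\leq1$. Hence no process that ends in an equilibrium, with or without advertising, improves on Corollary~\ref{cor:disc}(b) by more than a constant factor.

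When all sets must be covered, the obstacle is computational. For fixed $k\geq3$ and $\eps>0$, approximating the minimum cover within $k-1-\eps$ is NP-hard \cite{DGKR}. For fixed $k\geq2$, the factor $k-\eps$ is hard under the Unique Games Conjecture \cite{KR}, a proof of which was announced in \cite{UG}. Theorem~\ref{thm:sharp} meets this threshold.

\paragraph{Dependence on the dynamics.} In \emph{continuous-time best response dynamics}, $\dot x_i=\theta_i-x_i$ with $\theta_i\in[0,1]$, where $\theta_i=1$ if $a_i>1$ and $\theta_i=0$ if $a_i<1$. These agents also randomize and adjust gradually, but they react only to the sign of $a_i-1$ and ignore its size.

\begin{proposition}
There are arbitrarily large vertex cover games, with unit costs and weights $2$, in which continuous-time best response dynamics from $x(0)=(1/2,\dots,1/2)$ has expected social cost $\Omega(\sqrt n)\cdot OPT$ at all times.
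\end{proposition}
\begin{proof}
Take a set $A$ of $3d$ agents, agents $\ell_1,\dots,\ell_{3d}$, and groups $R_1,\dots,R_{3d}$ of $d$ agents each. Join every member of $R_j$ to $\ell_j$ and to all of $A$. Let $R=\bigcup_jR_j$. Then $n=3d^2+6d$ and $OPT\leq6d$.

We claim that $a_r>1$ for all $r\in R$ at all times. Otherwise, let $t^*$ be the first time this fails. Every agent has $\dot u_i\geq-u_i$, so $u_i\geq e^{-t}/2$. Hence $a_r\geq3de^{-t}$, and $t^*\geq\ln(3d)$. Before $t^*$ we have $u_r=e^{-t}/2$ for all $r\in R$, so $a_{\ell_j}=de^{-t}$. It follows that $\dot x_{\ell_j}=-x_{\ell_j}$ on $(\ln d,t^*)$, and $x_{\ell_j}(t^*)\leq1/3$. But then $a_r\geq2u_{\ell_j}\geq4/3$ at time $t^*$ for every $j$ and every $r\in R_j$, a contradiction.

So $x_r\geq1/2$ for all $r\in R$ at all times, and the expected social cost is at least $3d^2/2\geq(d/4)\cdot OPT$.
\end{proof}

\section{Extension to Packing Games}
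As observed in \cite{BKPS}, exchanging the names of the two actions turns a covering game into a packing game. An agent then pays $c_i$ for staying out of the packing, and otherwise pays for those of her sets that lie entirely inside it. All our results carry over once the actions are exchanged in the dynamics as well. They concern the cost of the excluded agents and violated sets. They do not give a multiplicative approximation to the size of a maximum packing.

\section{Conclusions}
Bad equilibria of covering games can be stable, yet regularized learners avoid them from every start that is bounded away from the boundary. Exponential weights with small steps, followed by best response, reaches an equilibrium within a factor $O(k)$ of optimal in expectation, without any agent or authority knowing the sets. For sets of bounded size, learning thus reduces a linear Price of Anarchy to a constant.

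We leave two questions open. The first is whether the product of logarithms in Corollary~\ref{cor:disc}(c) is necessary for exponential weights. The second is whether a constant factor holds on average over uniformly random mixed starts, where some agents begin very close to the boundary.

\appendix
\section{Proof of Proposition \ref{prop:smooth}}\label{app}
Consider a product of $q$ factors, each depending on one coordinate. Suppose that at a given point the $j$th factor and its first two derivatives have absolute value at most $A_j$. By the product rule, the first and second directional derivatives of the product along any $v$ with $\|v\|_\infty\leq1$ have absolute value at most $q^2\prod_jA_j$.

On $\mathcal U$ we may take $A=1$ for $u_i$ and for $1-\beta$, and $A=2$ for $1+\beta$. For $h$ we may take $A=k\beta$, by \eqref{eq:h} and the identities
\[
h'=-h(1-h/\lambda),\qquad\qquad h''=h(1-h/\lambda)(1-2h/\lambda).
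\]
For $\ln(1/x_\ell)$ we may take $A=1/\beta$. Its value is $\ln(1+e^{-y_\ell})\leq e^{\tau}$, and its derivatives are $-u_\ell$ and $x_\ell u_\ell$. The first two derivatives of $\int_\tau^\infty h$ are at most $k$ in absolute value.

The four terms of $W$ therefore contribute at most
\[
8\,c([n]),\qquad(k+1)^2w(\F),\qquad24k\,c(L),\qquad10k\,\Phi^*,
\]
respectively. By \eqref{eq:weight} and $\Phi^*\leq c([n])$, their sum is at most $46k^2\Gamma\,c([n])\leq H$. \qed

\end{document}
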